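# Fundamental limits and algorithms for adaptive sparse linear regression: two measurements per location, one per value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with $k=n^\alpha$ nonzero entries, $0<\alpha<1$, with $m=\delta k$ measurements, and with a signal-to-noise ratio that does not grow with $n$. If the sensing matrix is chosen in advance, no estimator improves asymptotically on the zero vector. We show that if its rows are chosen sequentially, with the same total energy, this regime has exact and nondegenerate limits. Recovering a nonzero entry costs two measurements if its value is an atom of the prior, and three otherwise. The minimum mean-square error (MMSE) therefore vanishes with the noise if and only if $\delta\ge 2+d$, where $d$ is the information dimension of the nonzero entries. For finite alphabets we find the low-noise limit of the MMSE at every $\delta$, and its exact exponent for $\delta>2$. For bounded sparse vectors, the minimax risk tends to $(1-\delta/3)_+$. The limits are attained in linear time.

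## 1. Introduction

Estimating a sparse vector from few noisy linear measurements is a basic task in compressed sensing, coding and multiple access. Its limits are known exactly when the sparsity $k$ is proportional to the dimension $n$. Truong (2023) sought exact limits, and an efficient algorithm attaining them, when $k=n^\alpha$, the number of measurements is $m=\delta k$, and the noise variance is bounded below.

For $\alpha<1$ and a matrix drawn in advance, this regime is degenerate. Each measurement carries a bounded amount of information, while each location requires $\log(n/k)$ nats (see Proposition 4). We keep the signal, the noise and the sensing energy, and let each row of the matrix depend on the earlier observations. The scaling $m=\delta k$ then becomes the correct one, and we determine the critical value of $\delta$.

### 1.1 Related Papers

For linear sparsity, the replica formula for the MMSE was proved by Reeves and Pfister (2019) and Barbier et al. (2020). Wu and Verdú (2012) showed that the threshold for stable recovery is the information dimension, which is $d$ measurements per nonzero entry in our notation. Donoho et al. (2013) attained it efficiently. For sublinear sparsity and Gaussian matrices, sharp results are due to Reeves et al. (2019), Luneau et al. (2020) and Takeuchi (2024). At a fixed signal-to-noise ratio, the relevant scale there is $m\asymp k\log(n/k)$.

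Adaptive sensing reduces the energy needed for recovery (Haupt et al., 2011), within limits found by Arias-Castro et al. (2013) and Castro (2014). Malloy and Nowak (2014) obtained near-optimal energy with $O(k\log n)$ measurements.

The closest results on the number of measurements concern the related $\ell_2/\ell_2$ problem, in which the noise is part of the signal. Indyk et al. (2011) showed that $O(k\log\log(n/k))$ adaptive measurements suffice. Price and Woodruff (2013) proved that $\Omega(k+\log\log n)$ are necessary. Later work refined the dependence on accuracy, rounds and norms (Nakos et al., 2018; Kamath and Price, 2019; Kunsch and Wnuk, 2024). These bounds do not decide whether any finite $\delta$ suffices.

We use several known ideas. Locating an entry from a ratio of measurements, and then measuring a smaller set, comes from Indyk et al. (2011). Superposition with successive cancellation comes from multiuser information theory (Cover, 1972; Rimoldi and Urbanke, 1996). Our converse uses Maurey's sampling argument (Pisier, 1981). Appendix B uses a screening step in the spirit of Haupt et al. (2011) and a divergence bound in the spirit of Castro (2014).

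### 1.2 Contributions

- We prove that every adaptive design spends at least two measurements for each entry it locates, and three if the entry has a continuous law. This holds for any number of rounds.
- We give a linear-time algorithm that meets both costs at a constant noise level. This yields the threshold $2+d$, a single-letter formula for the low-noise MMSE, and the low-noise minimax risk.
- For finite alphabets, we show that any $\delta>2$ gives the same error exponent as an unlimited number of measurements.

### 1.3 Paper Organization

Section 2 describes the model. Section 3 states the fundamental limits and proves the main converse. Section 4 presents and analyses the algorithm, and Section 5 evaluates the limits for standard priors. The appendices treat the minimax risk and the error exponent.

## 2. Problem Settings

### 2.1 Problem settings

Fix $\alpha\in(0,1)$ and $\delta>0$. Let $k=n^{\alpha+o(1)}$, $m=\lfloor\delta k\rfloor$ and $N=n/k$. We observe
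$$Y=AS+\sqrt{\Delta_n}\,W,\qquad A\in\mathbb R^{m\times n},$$
under the following assumptions.

1. Row $t$ of $A$ is a function of $Y_1,\dots,Y_{t-1}$ and of a random seed. The energy satisfies $\|A\|_F^2\le n$. This is the expected energy of the Gaussian matrix in Truong (2023).
2. $S_i=B_iV_i$, where $B_i\sim\mathrm{Bernoulli}(1/N)$ and $V_i\sim P_0$.
3. $P_0$ has a finite second moment $\nu$. It consists of atoms on a finite set $\mathcal A\not\ni0$ and a density $g$ of total mass $d\in[0,1]$. Thus $d$ is its Rényi information dimension. The priors of Truong (2023) have $d=0$.
4. $W\sim\mathcal N(0,I_m)$. The seed, $W$, and all the $B_i$ and $V_i$ are independent.

Let $\mathrm{mmse}_n$ be the infimum of $k^{-1}\mathbb E\|\hat S-S\|^2$ over designs and estimators. Let $\mathrm{risk}_n$ be the corresponding minimax quantity over fixed vectors in $[-1,1]^n$ with at most $k$ nonzero entries.

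### 2.2 Notations

The support is $T=\{i:B_i=1\}$. Column $i$ of $A$ is $a_i$, and $A_J$ is the submatrix with columns in $J$. The standard normal density is $\varphi$, and $V\sim P_0$. The symbol $o(1)$ refers to $n\to\infty$, and $o_x(1)$ to $x\to0$. We use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}f\le D(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f.\tag{1}$$

## 3. Information-Theoretic Fundamental Limits

Let $c(s)=2$ for $s\in\mathcal A$ and $c(s)=3$ otherwise. Define
$$
\begin{aligned}
\mathcal M(\delta)&=\sup_{\theta\ge0}\Big\{\mathbb E\min\{V^2,\theta c(V)\}-\theta\delta\Big\}\\
&=\min\Big\{\mathbb E[V^2(1-\psi(V))]:\ 0\le\psi\le1,\ \mathbb E[c(V)\psi(V)]\le\delta\Big\}.
\end{aligned}\tag{2}
$$
The two forms agree by the Neyman–Pearson argument: an optimal $\psi$ thresholds $s^2/c(s)$. Since $\mathbb Ec(V)=2+d$, we have $\mathcal M(\delta)=0$ exactly when $\delta\ge2+d$.

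**Theorem 1.**

(i) *If $\Delta_n\ge n^{-o(1)}$, then $\liminf_n\mathrm{mmse}_n\ge\mathcal M(\delta)$.*

(ii) *Let $\delta\ge3d/2$ and $\varepsilon>0$. There is a constant $\Delta_0>0$ such that $\limsup_n\mathrm{mmse}_n\le\mathcal M(\delta)+\varepsilon$ whenever $\Delta_n\le\Delta_0$. This is attained with $O(n)$ arithmetic operations.*

**Theorem 2.** *Let $\Delta_n=\Delta$. For every $\delta>0$, both $\liminf_n\mathrm{risk}_n$ and $\limsup_n\mathrm{risk}_n$ tend to $(1-\delta/3)_+$ as $\Delta\to0$.*

**Theorem 3.** *Let $d=0$, $\delta>2$ and $\Delta_n=\Delta$. Let $s_*$ be an atom of smallest modulus $a$, and let $p_*$ be its mass. Then*
$$\frac{p_*a^2}{8}e^{-a^2/(2\Delta)}\le\liminf_n\mathrm{mmse}_n\le\limsup_n\mathrm{mmse}_n\le e^{-(1-o_\Delta(1))a^2/(2\Delta)}.$$
*The lower bound holds for any number of measurements.*

**Proposition 4.** *Suppose that $A$ is independent of $(S,W)$, that $\mathbb E\|A\|_F^2\le n$, and that $\Delta_n\ge n^{-o(1)}$. Then the normalized MMSE tends to $\nu$ for every $\delta$.*

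**Remark 5.**

- The threshold $2+d$ does not depend on $\alpha$. It exceeds the threshold for linear sparsity by exactly two.
- The condition $\delta\ge3d/2$ is void for finite alphabets, and always holds near the threshold. Under it, $\mathrm{mmse}_n\to\mathcal M(\delta)$ whenever $\Delta_n\to0$ subpolynomially, however slowly.
- We do not determine the exact MMSE at a fixed noise level, or its low-noise limit for $\delta<3d/2$.

The converse rests on the following bound.

**Lemma 6.** *Let $\Delta_n\ge n^{-o(1)}$ and let $K$ be fixed. Every design, and every list $\hat T$ of at most $Kk$ indices computed from its observations, satisfy*
$$\mathbb E\sum_{i\in T\cap\hat T}c(V_i)\le m+o(k).$$

**Proof of Theorem 1(i).** Let $\hat S$ be the posterior mean, so that $\mathbb E\|\hat S\|^2\le k\nu$. Let $\hat T$ index its $\lfloor Kk\rfloor$ entries of largest modulus. Outside $\hat T$ we have $|\hat S_i|\le\|\hat S\|/\sqrt{Kk}$. Since $\mathbb E\|S\|_1^2=O(k^2)$,
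$$\mathbb E\|\hat S-S\|^2\ge\mathbb E\sum_{i\in T\setminus\hat T}V_i^2-O(k/\sqrt K).$$
For every $\theta\ge0$,
$$\sum_{i\in T\setminus\hat T}V_i^2\ge\sum_{i\in T}\min\{V_i^2,\theta c(V_i)\}-\theta\sum_{i\in T\cap\hat T}c(V_i).$$
Apply Lemma 6, let $n\to\infty$ and then $K\to\infty$, and optimize over $\theta$. ∎

**Proof of Proposition 4.** The Gaussian capacity bound and Jensen's inequality give
$$I(S;A,Y)\le\frac m2\log\Big(1+\frac{k\nu}{m\Delta_n}\Big)=o(k\log N).$$
If $S$ were independent of $(A,Y)$, we would have $\mathbb EN^{|T\cap\hat T|}\le e^{Kk}$. Hence (1) gives $\mathbb E|T\cap\hat T|=o(k)$. The preceding proof now yields the lower bound $\sup_\theta\mathbb E\min\{V^2,\theta c(V)\}=\nu$, which the zero estimator attains. ∎

We now prove Lemma 6. All error terms below are uniform in the design, so we may condition on the seed. After rescaling, we may assume that
$$Y=AS+W,\qquad\|A\|_F^2\le n/\Delta_n,\qquad n^{-o(1)}\le\Delta_n\le1.$$

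Fix $\kappa>0$ and put
$$C=\{i:V_i\notin\mathcal A,\ g(V_i)\le\kappa\varphi(V_i)\},\qquad X=A_{T\cap C}.$$
Given $C$, the variables $(V_i)_{i\in C}$ are independent, with densities at most $\kappa'\varphi$ for a constant $\kappa'\ge1$.

**Lemma 7.** *Fix $h\in(0,1)$ and let $\lambda=N^h$. Let $H$ contain each element of $C$ independently with a fixed probability, possibly zero. Put*
$$\Sigma=I+A_{T\cap H}A_{T\cap H}^\top,\qquad\mathcal K=\{i:a_i^\top\Sigma^{-1}a_i>\lambda\}.$$
*Then*
$$h\,\mathbb E|(T\cap\mathcal K)\setminus H|+\mathbb E|(T\cap\hat T)\setminus(\mathcal K\cup H)|\le\frac{1}{2\log N}\,\mathbb E\log\frac{\det(\lambda\Sigma+XX^\top)}{\det(I+XX^\top)}+o(k).$$

**Proof.** We compare the true law $\mathbb P$ with a law $\mathbb Q$ under which $B_i$ is, for most $i$, consulted only after column $i$ has become large.

*Step 1: the reference law.* Let $\Sigma=\Lambda\Lambda^\top$ be the Cholesky factorization, with $\Lambda$ lower triangular, and let $\tilde A=\Lambda^{-1}A$. Let $t_i$ be the first $t$ with $\sum_{s\le t}\tilde A_{si}^2>\lambda$. It is finite exactly when $i\in\mathcal K$.

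Write $\tilde A=A^-+A^+$, where $A^+$ keeps the entries $(t,i)$ with $t\ge t_i$. Every column $a_i^-$ of $A^-$ has squared norm at most $\lambda$. Since $\Sigma\succeq I$, we also have $|\mathcal K|\le n/(\lambda\Delta_n)$.

Let $\mathcal R$ contain each index with probability $\rho=(\log N)^{-1/2}$, independently of everything else. Set $\Omega=(C,(V_i)_{i\notin C},H,\mathcal R)$, which is independent of $B$, and
$$\mu=A^+_{T\setminus C}V_{T\setminus C},\qquad U=\big[A^+_{T\cap C},\ A^-_{T\cap\mathcal R}\big],\qquad\Gamma=\lambda I+UU^\top.$$

Under $\mathbb Q$, the pair $(B,\Omega)$ has its true law, and $Y$ is generated sequentially. The bits $B_i$ with $i\in H\cup\mathcal R$ are exposed at the start. Given $Y_1,\dots,Y_{t-1}$, the first $t$ rows of $A$, $\Lambda$ and $\tilde A$ are then known, and we expose the bits with $t_i=t$. This determines the first $t$ entries of $\Lambda\mu$ and the leading $t\times t$ block of $\Lambda\Gamma\Lambda^\top$. We draw $Y_t$ from the Gaussian law with these parameters, conditioned on $Y_1,\dots,Y_{t-1}$.

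The product of the conditional densities is the $\mathcal N(\Lambda\mu,\Lambda\Gamma\Lambda^\top)$ density, with parameters evaluated along the observed path.

*Step 2: the divergence.* Under $\mathbb P$, integrate out $V_{T\cap C}$ at a fixed value of $Y$. The density of $Y$ given $(B,\Omega)$ is at most
$$\kappa'^{\,|T|}(2\pi)^{-m/2}\det(I+XX^\top)^{-1/2}.$$
With $z=\Lambda^{-1}Y-\mu$, this gives
$$D(\mathbb P\|\mathbb Q)\le O(k)+\tfrac12\mathbb E\log\frac{\det\Sigma\,\det\Gamma}{\det(I+XX^\top)}+\tfrac12\mathbb E\,z^\top\Gamma^{-1}z.$$

We have $z=Uv+e$, where $v$ stacks $V_{T\cap C}$ and $V_{T\cap\mathcal R}/\rho$, and
$$e=\Lambda^{-1}W+\sum_{i\in T}\big(1-\mathbf 1\{i\in\mathcal R\}/\rho\big)V_ia_i^-.$$
Under $\mathbb P$ the set $\mathcal R$ is independent of the other variables, so $\mathbb E\|e\|^2\le m+\lambda k\nu/\rho$. The matrix $[U,\sqrt\lambda I]^\top\Gamma^{-1}[U,\sqrt\lambda I]$ is a projection. Hence $z^\top\Gamma^{-1}z\le\|v\|^2+\|e\|^2/\lambda$, which has mean $O(k/\rho)$.

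Next, put $\Gamma_0=\lambda I+\tilde A_{T\cap C}\tilde A_{T\cap C}^\top$. Then $\Gamma\preceq3\big(\Gamma_0+A_T^-(A_T^-)^\top\big)$ and $\|A_T^-\|_F^2\le\lambda|T|$, so
$$\log\det\Gamma\le m\log3+\log\det\Gamma_0+|T|.$$
Since $\Lambda\Gamma_0\Lambda^\top=\lambda\Sigma+XX^\top$, we obtain
$$D(\mathbb P\|\mathbb Q)\le\tfrac12\mathbb E\log\frac{\det(\lambda\Sigma+XX^\top)}{\det(I+XX^\top)}+O(k/\rho).\tag{3}$$

*Step 3: the test function.* After the last measurement, expose the remaining bits in $\hat T$. Give weight $w_i=\lambda\Delta_n$ to each $i\in\mathcal K\setminus(H\cup\mathcal R)$, and weight $w_i=N$ to each $i\in\hat T\setminus(\mathcal K\cup H\cup\mathcal R)$.

Under $\mathbb Q$, each of these bits is Bernoulli$(1/N)$ given the history before its exposure, and that history determines its weight. Therefore $\prod_iw_i^{B_i}/(1+(w_i-1)/N)$ has mean one. As $\sum_iw_i/N\le(K+1)k$,
$$\mathbb E_{\mathbb Q}\prod_iw_i^{B_i}\le e^{(K+1)k}.$$

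Apply (1) with $f=\sum_iB_i\log w_i$. By the independence of $\mathcal R$ under $\mathbb P$,
$$\mathbb E_{\mathbb P}f=(1-\rho)\Big(\log(\lambda\Delta_n)\,\mathbb E|(T\cap\mathcal K)\setminus H|+\log N\;\mathbb E|(T\cap\hat T)\setminus(\mathcal K\cup H)|\Big).$$
Use (3) and divide by $(1-\rho)\log N$. The logarithm in (3) is $O(k\log N)$, so the claim follows. ∎

**Proof of Lemma 6.** Fix $h\in(0,1/2)$. Let $r$ be the number of eigenvalues of $XX^\top$ that are at least $N^h$. We show that these $r$ dimensions are lost for locating entries, and that each located continuous entry contributes one of them.

First apply Lemma 7 with $H=\emptyset$. Its left side is at least $h\,\mathbb E|T\cap\hat T|$, and the ratio of determinants is at most $2^rN^{h(m-r)}$. Hence
$$\mathbb E\big[2|T\cap\hat T|+r\big]\le m+o(k).\tag{4}$$

Now apply Lemma 7 with $\lambda=N^{2h}$, and let $H$ contain each element of $C$ with probability $1-\sqrt h$. Since $\lambda\Sigma+XX^\top\preceq2\lambda(I+XX^\top)$,
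$$\mathbb E|(T\cap\hat T)\setminus(\mathcal K\cup H)|\le hm+o(k).\tag{5}$$

Call $j\in T\cap\hat T\cap C$ *masked* if
$$a_j^\top\big(I+A_{(T\cap H)\setminus j}A_{(T\cap H)\setminus j}^\top\big)^{-1}a_j\le N^{2h}.$$
Every masked index outside $H$ is counted in (5). The design does not see $H$, so being masked does not depend on whether $j\in H$. The expected number of masked indices is therefore at most $\sqrt h\,m+o(k)$.

Let $J$ be the set of unmasked indices in $T\cap\hat T\cap H$. Then
$$\mathbb E|J|\ge\mathbb E|T\cap\hat T\cap C|-\sqrt h\,(m+k)-o(k).$$
For $j\in J$, the Schur complement formula and the inclusion $J\subset T\cap H$ give
$$\big[(I+A_J^\top A_J)^{-1}\big]_{jj}=\Big(1+a_j^\top\big(I+A_{J\setminus j}A_{J\setminus j}^\top\big)^{-1}a_j\Big)^{-1}\le N^{-2h}.$$
Taking the trace shows that at most $2N^{-h}|J|$ eigenvalues of $A_J^\top A_J$ are below $N^h$. As $A_JA_J^\top\preceq XX^\top$, we get $r\ge(1-2N^{-h})|J|$. Now (4) yields
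$$\mathbb E\big[2|T\cap\hat T|+|T\cap\hat T\cap C|\big]\le m+\sqrt h\,(m+k)+o(k).$$

The expected number of $i\in T\setminus C$ with $V_i\notin\mathcal A$ is $k\int_{g>\kappa\varphi}g$. Letting $h\to0$ and $\kappa\to\infty$ completes the proof. ∎

## 4. Algorithm and performance guarantee

Suppose an entry has been confined to a fraction $\ell$ of its original candidates. It can then be amplified by $\ell^{-1/2}$ at no extra energy, so two bits of its location buy one bit of gain. We superpose entries at different stages of localization, at different gains, in the same measurements. A measurement carries one bit at each binary order of magnitude, and each entry needs two bits from each order. This accounts for two measurements per entry.

To read a low-gain entry we must cancel those above it, which requires their values to high precision. We wait until they are fully located. An atom then needs only a shared check, and any other value needs one further measurement. The waiting times are exponential in the number of gain levels, but there are only $O(\sqrt{\log n})$ levels.

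**Inputs.** Call $\psi:\mathbb R\to[0,1]$ *admissible* if it vanishes on some interval $[-s_0,s_0]$ and is uniformly continuous on $\mathbb R\setminus\mathcal A$. It is the probability with which we try to recover an entry of a given value. We treat three kinds of signal together.

- **(B)** The signal of Section 2. Put $p=\mathbb E\psi(V)$ and $p_c=\mathbb E[\psi(V);V\notin\mathcal A]$.
- **(F0)** A uniformly random permutation of a fixed vector with at most $k$ nonzero entries, all in $\mathcal A$. Put $(p,p_c,d)=(1,0,0)$.
- **(F1)** The same, with entries in $[-1,1]$ and $\mathcal A=\emptyset$. Put $(p,p_c,d)=(1,1,1)$.

In each case $\mathbb E|S_i|=O(1/N)$, and $\mathbb P(S_iS_{i'}\ne0)\le N^{-2}$ for $i\ne i'$. Assume that
$$\max\{2p,d\}+p_c<\delta,\tag{6}$$
and fix $\bar p>\max\{p,d/2\}$ with $2\bar p+p_c<\delta$.

**Parameters.** The constants are integers $b\ge1$, $Q\ge2b+2$ and $\beta\ge\max\{20,2/s_0\}$, and a noise level $\sigma\in(0,1]$. We describe the algorithm for noise $\sigma W$. Multiplying all rows by $\sqrt{\Delta_n}/\sigma$ realizes this in the given model.

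Split the coordinates into $F=(1+o(1))\bar pk/b$ *batches* of size $n_0=\lceil bN/\bar p\rceil$, padding with zeros. Identify a batch with the points $0,1/n_0,2/n_0,\dots$ of $[0,1)$, and divide it into $Q$ *cells* of length $1/Q$. All intervals are half-open. Define
$$D_q=\beta^{8bq},\qquad G_0=1,\qquad G_q=\beta^{3q}D_qG_{q-1},$$
$$\ell_1=\dots=\ell_b=1/Q,\qquad\ell_{q+b}=\ell_qD_q^{-(2b+1)},\qquad R=\max\{q:\ell_q>1/n_0\}.$$

The sequence $\ell_q$ is nonincreasing. Since $(q-b)_+^2\le2b\sum_{i\ge1}(q-ib)_+\le q^2$,
$$\beta^{-(8b+4)q^2}\le Q\ell_q\le\beta^{-(8b+4)(q-b)_+^2},\qquad G_q^2=\beta^{(8b+3)q(q+1)}.$$
Thus $G_q^2\ell_q\le\beta^{-q^2+O(q)}$. For some constant $\omega>0$ and all large $n$, it follows that
$$\sum_qG_q^2\ell_q=O(1),\qquad R=\Theta(\sqrt{\log n}),\qquad G_R\le\sqrt N\,n^{-3\omega}.\tag{7}$$
Put $\varepsilon_n=n^{2\omega}/\sqrt N$, so that $G_R\varepsilon_n\le n^{-\omega}$.

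**Frames, tokens and jobs.** A *frame* is a group of $2b+2$ measurements, indexed by $l=0,\dots,2b+1$. A *token* tracks one entry through a nested sequence of intervals, starting from a cell. It sends *jobs* at heights $q,q+b,q+2b,\dots$, and ends either in success or in failure.

At height $q$, the token's interval has length $\ell_q$. Divide it into $D_q^{2b+1}$ equal parts, labelled by $2b+1$ digits in $\{0,\dots,D_q-1\}$. For a coordinate $i$ in the interval, let $\chi_0(i)=1$, and let $\chi_l(i)$ be the $l$-th digit of its part divided by $D_q$. The job puts the coefficient $G_q\chi_l(i)$ on coordinate $i$ in row $l$ of a frame.

---

**Algorithm 1: layered localization.** For $t=1,\dots,F+2^{R+1}$, perform these steps.

1. **Read.** For each $q$, consider the job of height $q$ in frame $t-2^{R-q}$, if there is one.
   - If a higher job in that frame belongs to a failed token, this job is *blocked* and its token fails.
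   - Otherwise subtract $G_{q'}\chi_l(i)\hat S_i$ for each higher job, where $q'$ is its height and $i$ is the coordinate found by its token. Divide by $G_q$ to get $z_0,\dots,z_{2b+1}$.
   - If $|z_0|<\beta^{-q}$, the token fails. Otherwise the job is *accepted*, and the token moves to the part whose digits are nearest to $D_qz_l/z_0$.
   - After acceptance, if $q+b\le R$, the token sends a job of height $q+b$ in frame $t$. If $q+b>R$, its interval contains at most one coordinate. The token takes that coordinate to Step 2, or fails if there is none.

2. **Evaluate.** At most $b$ tokens arrive, some carrying a guess $g_i\in\mathcal A$.
   - Test all the guesses with one measurement $y$ of $\sqrt N\sum_i\zeta_iS_i$, where the sum is over guessed coordinates and the $\zeta_i$ are fresh uniform variables on $[0,1]$. If $|y-\sqrt N\sum_i\zeta_ig_i|\le n^\omega$, set $\hat S_i=g_i$ for these coordinates.
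   - For every remaining arrival, measure $\sqrt NS_i$ and divide by $\sqrt N$ to get $\hat S_i$.
   - A token succeeds if $|\hat S_i|>\varepsilon_n$, and fails otherwise.

3. **Start.** Let $j=t-2^R$. Skip this step unless $j$ is a batch and every token with a job in frame $j$ has succeeded.
   - Subtract all jobs from frame $j$, as in Step 1, to get a vector $z$.
   - Minimize $\|z-\Phi_ju'\|$ over $u'\in\mathbb R^Q$ with at most $2b+1$ entries outside $\mathcal A\cup\{0\}$. Round each entry lying within $\sqrt\sigma$ of $\mathcal A\cup\{0\}$ to the nearest point of that set. Call the result $\tilde u$.
   - Select cell $c$ if $\xi_{j,c}<\psi(\tilde u_c)$, where the $\xi_{j,c}$ are independent uniform variables on $[0,1]$.
   - The first $b$ selected cells receive tokens, which send jobs of distinct heights in $\{1,\dots,b\}$ in frame $t$. A token carries the guess $\tilde u_c$ if $\tilde u_c\in\mathcal A$.

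4. **Measure frame $t$.** Include all its jobs. If $t\le F$, draw a uniformly random $(2b+2)\times Q$ matrix $\Phi_t$ with orthonormal rows. In row $l$, put the coefficient $(\Phi_t)_{lc}$ on every coordinate of cell $c$ of batch $t$.

Output the values of the successful tokens, and zero elsewhere. If the budget of $m$ measurements is about to be exceeded, halt and output zero.

---

The schedule is consistent. A token with a job of height $q'$ in frame $t$ ends by time $t+2^{R-q'+1}-1$. This is before any lower job of that frame is read, and before Step 3 uses the frame.

Moreover, the job of height $q$ from batch $j$ can only occur in frame $j+u_q$, where $u_1=\dots=u_b=2^R$ and $u_{q+b}=u_q+2^{R-q}$. So a frame has at most one job of each height. We set $u_0=0$.

We first analyse the algorithm without the halting rule. Call a value from Step 2 *wrong* if $|\hat S_i-S_i|>\varepsilon_n$. A wrong guess passes the test only if $\zeta_i$ falls in an interval of length $2n^{-\omega}$ determined by the other variables. A direct measurement is wrong only if its noise exceeds $n^{2\omega}$. Hence
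$$\mathbb P(\text{a given token gets a wrong value})\le3n^{-\omega}.\tag{8}$$

For $1\le q\le R$, call frame $t$ *$q$-tainted* if one of the following holds.

- A noise term of the frame exceeds $\beta^q$ in modulus, or some batch $t-u_{q'}$ with $0\le q'<q$ has $\ell_1$ norm above $\beta^q$.
- For some $q'\in[q,R]$, batch $t-u_{q'}$ has two nonzero entries at distance less than $\ell_{q'}$.
- A token with a job in the frame gets a wrong value.

**Lemma 8.** *Consider an unblocked job of height $q$ in a frame that is not $q$-tainted. Its interval contains at most one nonzero entry. Let $v$ be that entry, or zero if there is none. If $|v|\ge2\beta^{-q}$, the job is accepted. If the job is accepted, then $|v|\ge\beta^{-q}/2$ and the new interval contains that entry.*

**Proof.** The first claim follows from the second taint condition. Each higher job belongs to a successful token whose value is not wrong. That token therefore found a nonzero entry, which is the only one in the interval of the job. So the higher jobs are cancelled with total error at most $Rn^{-\omega}\le1$.

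The noise, the lower jobs, the term from Step 4 and the cancellation error sum to at most
$$\beta^q\Big(2+\sum_{q'=0}^{q-1}G_{q'}\Big)\le4\beta^qG_{q-1}.$$
Thus $|z_l-\chi_lv|\le4\beta^{-2q}/D_q$, where $\chi_l$ is evaluated at the entry. The case $l=0$ gives both statements about $|v|$.If the job is accepted, then $|z_l/z_0-\chi_l|\le8\beta^{-q}/D_q<1/(2D_q)$, so all digits are correct. ∎

One failed token can block several others. The next lemma shows that such cascades are rare. Call a frame *quiet* if it is not $q$-tainted for any $q\le b$, and no token with a job in it fails with its last job at a height above $b$. Below, $C_b$ denotes constants that do not depend on $Q,\beta,\sigma$ or $n$.

**Lemma 9.** *Each frame is quiet with probability at least $1-C_b(1/Q+1/\beta)-o(1)$.*

**Proof.** Let $\tau_q$ be the largest probability that a frame is $q$-tainted. Markov's inequality, a union bound over pairs, and (8) give
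$$\tau_q\le C_b\Big(q\beta^{-q}+\sum_{q'\ge q}\ell_{q'}\Big)+3Rn^{-\omega}.$$
Since $Q\ell_q\le20^{-(q-b)_+}$ and $4^R=n^{o(1)}$,
$$\sum_{q\le R}4^q\tau_q\le C_b(1/Q+1/\beta)+o(1).\tag{9}$$

For $b<q\le R$, let $x_q$ be the largest probability that a batch has a failed token whose last job has height $q$. Suppose that this job is unblocked, its frame is not $q$-tainted, and the token's previous frame is not $(q-b)$-tainted.

The previous job was accepted. By Lemma 8, the current interval therefore contains an entry of modulus at least $\beta^{-(q-b)}/2\ge2\beta^{-q}$, and the last job is accepted correctly. The token must then reach Step 2 at this entry. Its value is not wrong and $\beta^{-R}>\varepsilon_n$, so it succeeds. This is a contradiction.

Blocking requires a job of some height $q'>q$ whose token fails with last height at least $q'$. Consequently
$$x_q\le\tau_q+\tau_{q-b}+\sum_{q''>q}(q''-q)x_{q''}.$$
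Multiply by $4^q$ and sum. As $\sum_{i\ge1}i4^{-i}=4/9$, we obtain
$$\sum_{q>b}4^qx_q\le\tfrac95(1+4^b)\sum_{q\le R}4^q\tau_q.$$
A frame fails to be quiet with probability at most $\sum_{q\le b}\tau_q+\sum_{q>b}qx_q$. Now use (9). ∎

Call a nonzero entry $S_i$ in cell $c$ of batch $j$ *chosen* if $\xi_{j,c}<\psi(S_i)$. Given $S$, this has probability $\psi(S_i)$. Let $S^\psi$ keep only the chosen entries.

A batch is *good* if its tokens correspond exactly to its chosen entries, atoms carry correct guesses, other values carry none, and every token succeeds at its entry with a value that is not wrong.

**Lemma 10.** *There is $c_0>0$, independent of $b,Q,\beta,\sigma$, such that each batch fails to be good with probability at most*
$$\pi=4e^{-c_0b}+C_b(1/Q+1/\beta)+o_\sigma(1)+o(1).$$
*Here $o_\sigma(1)$ is taken with $b$ and $Q$ fixed.*

**Proof.** Let $u$ be the vector of cell sums of batch $j$, and let $\sigma W^{(j)}$ be the noise in frame $j$. Let $\mathcal D_j$ be the following event: no cell of the batch contains two nonzero entries, and Step 3 issues the right tokens and guesses for every input $z$ with
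$$\|z-\Phi_ju-\sigma W^{(j)}\|_\infty\le Rn^{-\omega}.\tag{10}$$

*Step 1: $\mathcal D_j$ is likely.* We use Chernoff bounds, which also hold for sampling without replacement, together with $p<\bar p$ and $d<2\bar p$. Except with probability $2e^{-c_0b}+C_b/Q$, the nonzero entries of the batch lie in distinct cells, at most $b$ are chosen, and at most $2b+1$ lie outside $\mathcal A$.

In that case $u$ is feasible in Step 3, so the minimizer $\hat u$ satisfies $\|\Phi_j(\hat u-u)\|\le2\|z-\Phi_ju\|$. The feasible set is a finite union of affine subspaces of dimension $2b+1$. Hence $\hat u-u$ lies in one of a bounded number of linear subspaces of dimension at most $2b+2$, determined by $u$. The least singular value of $\Phi_j$ on such a subspace is almost surely positive, and its law depends only on the dimension. Except with probability $o_\sigma(1)+o(1)$, it follows that $\|\hat u-u\|\le\sqrt\sigma$ for all $z$ in (10).

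For small $\sigma$, the entries of $u$ in $\mathcal A\cup\{0\}$ are then recovered exactly. Every other entry is recovered within $2\sqrt\sigma$. It is rounded into $\mathcal A$ only if it lies within $2\sqrt\sigma$ of $\mathcal A$. This has probability $o_\sigma(1)$ in case (B), and cannot occur in the other cases. By uniform continuity of $\psi$, the selected and chosen cells then agree except with probability $o_\sigma(1)$.

*Step 2: good batches.* Call a token *sound* if its cell contains an entry of modulus at least $2/\beta$. We make two observations.

First, suppose a frame is quiet and all tokens starting in it are sound. Then every token with a job in it succeeds. For jobs above height $b$, this is part of quietness. For the others, use downward induction on the height. The job is unblocked, so Lemma 8 shows that it is accepted. Its token therefore sends a job above height $b$, and succeeds by quietness.

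Second, suppose frame $j$ is quiet and $\mathcal D_j$ holds. Either Step 3 is skipped, or (10) holds as in the proof of Lemma 8. In both cases all tokens of batch $j$ are sound, because chosen entries have modulus at least $s_0$.

Now suppose that $\mathcal D_{j-2^R}$ and $\mathcal D_j$ hold, and that frames $j-2^R$, $j$ and $j+2^R$ are quiet. Conditions with a nonpositive index are omitted. The tokens starting in frame $j$ are sound, so Step 3 is performed for batch $j$ and issues the right tokens. These start in frame $j+2^R$, and succeed with values that are not wrong. Each therefore finds the unique nonzero entry of its cell, and the batch is good. Step 1 and Lemma 9 complete the proof. ∎

**Theorem 11.** *Assume (6) and let $\varepsilon>0$. There are constants $b,Q,\beta,\sigma,E_0$ with the following property for all large $n$. Algorithm 1 uses at most $m$ measurements, energy at most $E_0\Delta_nn$, and $O(n)$ operations. Its output has $O(k)$ nonzero entries, and*
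$$\mathbb E\#\{i:|\hat S_i-S_i^\psi|>\varepsilon_n\}\le\varepsilon k,\tag{11}$$
$$\mathbb E\#\{i:\hat S_i\ne0,\ |\hat S_i-S_i|>\varepsilon_n\}=o(k).\tag{12}$$

**Proof.** A job of height $q$ involves at most $2n_0\ell_q$ coordinates, and the different contributions to a row have disjoint supports. By (7), every row has squared norm $O(N)$ before scaling, and it has $O(N)$ nonzero entries. Reading a frame takes $O(R^2)$ operations. This proves the energy and time bounds. There are at most $bF=O(k)$ tokens, so (12) follows from (8).

The frames and the tests of guesses use at most
$$(2b+3)(F+2^{R+1})=\big((2+3/b)\bar p+o(1)\big)k$$
measurements. With probability $1-o(1)$, no test with only correct guesses is rejected, and at most $(p_c+o(1))k$ chosen entries lie outside $\mathcal A$.

All other direct measurements are caused by batches that are not good. Each such batch has at most $b$ tokens, and each token causes at most $b$ direct measurements. Their expected number is thus at most $b^2\pi F=O(b\pi k)$. For large $b$, Markov's inequality shows that the algorithm halts early with probability $O(b\pi)+o(1)$.

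If it does not halt, a good batch contributes nothing to (11). Any other batch contributes at most $b$ plus its number of nonzero entries. If it halts, the count is at most the number of nonzero entries of $S$. By Cauchy–Schwarz, the left side of (11) is $O(\sqrt{b\pi})\,k+o(k)$, with a constant independent of $b$.

Choose $b$ large, then $Q$ and $\beta$ large, and finally $\sigma$ small. By Lemma 10, this makes $b\pi$ arbitrarily small. ∎

**Proof of Theorem 1(ii).** Approximate a minimizer in (2) in $L^1((1+s^2)P_0)$, and multiply by a constant slightly below one. This gives an admissible $\psi$ with
$$2p+p_c=\mathbb E[c(V)\psi(V)]<\delta,\qquad\mathbb E[V^2(1-\psi(V))]\le\mathcal M(\delta)+\varepsilon/2.$$
If $2p<d$, then $d+p_c\le d+p<3d/2\le\delta$. So (6) holds in every case.

Apply Theorem 11 with accuracy $\varepsilon'$, and clip the output to $[-L,L]$. By Minkowski's inequality, the normalized root-mean-square error is at most
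$$\Big(\mathbb E[V^2(1-\psi(V))]+\mathbb E[V^2;|V|>L]\Big)^{1/2}+2L\sqrt{\varepsilon'}+o(1).$$
Choose $L$ large and then $\varepsilon'$ small. The energy constraint holds for $\Delta_n\le\Delta_0:=1/E_0$. ∎

## 5. Numerical Evaluations

For the Bernoulli–Rademacher prior, (2) gives $\mathcal M(\delta)=(1-\delta/2)_+$. For uniform values on $[-1,1]$, it gives $\mathcal M(\delta)/\nu=(1-\delta/3)_+^3$. For standard Gaussian values and $\delta\le3$,
$$\mathcal M(\delta)=1-\delta/3-2s\varphi(s),\qquad\text{where }\mathbb P(|V|>s)=\delta/3.$$

The table lists the resulting low-noise limits of the MMSE, divided by $\nu$.

| | $\delta=1.5$ | $\delta=2$ | $\delta=2.5$ | $\delta=3$ |
|---|---|---|---|---|
| Nonadaptive, any prior | 1 | 1 | 1 | 1 |
| Adaptive, Rademacher | 0.250 | 0 | 0 | 0 |
| Adaptive, uniform | 0.125 | 0.037 | 0.0046 | 0 |
| Adaptive, Gaussian | 0.071 | 0.020 | 0.0024 | 0 |

These numbers are evaluations of the formulas. We have not simulated Algorithm 1, whose constants are far from practical.

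## Appendix A.

We prove Theorem 2.

*Lower bound.* Take $P_0$ uniform on $[1-\varepsilon,1]$, with expected sparsity $(1-\varepsilon)k$. The signal has more than $k$ nonzero entries with probability $e^{-\Omega(k)}$. We may assume that the estimator lies in $[-1,1]^n$, so this event contributes $o(1)$ to the error. Theorem 1(i) gives
$$\liminf_n\mathrm{risk}_n\ge(1-\varepsilon)^3\Big(1-\frac{\delta}{3(1-\varepsilon)}\Big)_+.$$
Let $\varepsilon\to0$.

*Upper bound.* Fix $0<\rho<\min\{1,\delta/3\}$. Take $\lfloor\rho n\rfloor$ random coordinates, in random order. With probability $1-o(1)$, they contain at most $\rho k+k^{2/3}$ nonzero entries.

Apply Theorem 11 to these coordinates in case (F1), with $\psi=1$ outside $[-2s_0,2s_0]$. Clip the output to $[-1,1]$, and output zero on the other coordinates. For $\Delta\le1/E_0$, the normalized risk is at most $1-\rho+4s_0^2+4\varepsilon+o(1)$. Let $s_0,\varepsilon\to0$ and $\rho\uparrow\min\{1,\delta/3\}$. ∎

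## Appendix B.

We prove Theorem 3.

*Lower bound.* Let $\hat S$ be the posterior mean. Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the laws of the seed and observations given $S_i=0$ and $S_i=s_*$, respectively. Revealing the other entries and using the chain rule gives
$$D(\mathbb P_i^0\|\mathbb P_i^1)\le\frac{a^2}{2\Delta}\,\mathbb E\big[\|a_i\|^2\mid S_i=0\big].$$
The average of the right side over $i$ is at most $a^2/(2\Delta)+o(1)$.

Since $\mathbb E\|\hat S\|^2\le k\nu$, all but $o(n)$ indices satisfy $\mathbb P_i^0(|\hat S_i|\ge a/2)\le N^{-1/2}$. For these indices, data processing gives
$$(1-N^{-1/2})\log\frac1{\mathbb P_i^1(|\hat S_i|<a/2)}\le D(\mathbb P_i^0\|\mathbb P_i^1)+\log2.$$
By Jensen's inequality, the average of $\mathbb P_i^1(|\hat S_i|<a/2)$ is at least $\frac12e^{-a^2/(2\Delta)}-o(1)$. Each such miss costs at least $a^2/4$, and $\mathbb P(S_i=s_*)=p_*k/n$. This proves the lower bound.

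*Upper bound.* Fix $\varepsilon\in(0,1/4)$. Choose $\delta'>2$ and $\eta\in(0,1)$ with $\delta'/(1-\eta)<\delta$.

We first define a *round*. Its input is a vector of length $n'\asymp n$ with at most $k'\asymp k$ nonzero entries, all in $\mathcal A$. Split it at random into $\lceil\log n\rceil$ nearly equal parts. With probability $1-o(1)$, each part has at most $(1+o(1))k'/\log n$ nonzero entries. Permute each part independently, and apply Theorem 11 in case (F0), with $\psi=\mathbf 1_{\mathcal A}$, ratio $\delta'$ and accuracy $\eta/2$. Record the nonzero outputs, clipped to the largest modulus in $\mathcal A$, and give their coordinates zero coefficients from then on.

Given the split, the parts are processed independently. By (11) and Chebyshev's inequality, at most $\eta k'$ nonzero entries remain, with probability $1-o(1)$. By (12), the recorded coordinates have expected total squared error $o(k)$. A round uses at most $(\delta'+o(1))k'$ measurements and energy $E_0\Delta n'$, where $E_0$ depends only on $\delta'$, $\eta$ and $\mathcal A$.

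Choose an integer $u$ with $u\varepsilon\log(1/\eta)/E_0>a^2/2$, and $\zeta>0$ with $u\zeta<\delta-\delta'/(1-\eta)$. Choose $L$ so that a standard normal variable exceeds $L$ in modulus with probability at most $1/(2u^2)$. Put $r=\lfloor\varepsilon/(E_0\Delta)\rfloor$, and proceed in three phases.

1. Run $r$ rounds, starting from $k'=k+k^{2/3}$ and multiplying $k'$ by $\eta$ each time. This uses energy at most $\varepsilon n$.
2. Take $u$ independent random partitions of the coordinates into $\lceil\zeta k\rceil$ nearly equal groups. Measure each group sum with coefficient $\sqrt{(1-2\varepsilon)/u}$. Keep a coordinate if one of its $u$ measurements exceeds $L\sqrt\Delta$ in modulus. This uses energy at most $(1-2\varepsilon)n$.
3. If at most $n/u$ coordinates are kept, run $ur$ further rounds on them, padded to length $\lfloor n/u\rfloor$. This uses energy at most $\varepsilon n$.

The total number of measurements is at most $(\delta'/(1-\eta)+u\zeta+o(1))k\le m$.

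With probability $1-o(1)$, at most $(\eta^r+o(1))k$ nonzero entries survive Phase 1. A group is kept only if it contains one of them or has large noise. The kept fraction is then at most $u\big(\eta^r/\zeta+1/(2u^2)\big)+o(1)$, with probability $1-o(1)$. This is below $1/u$ for small $\Delta$.

A surviving nonzero entry is discarded only if, in each partition, it shares its group with another such entry or the noise hides it. For small $\Delta$, this has probability at most
$$\left[\frac{2\eta^r}{\zeta}+\exp\left\{-\frac12\Big(a\sqrt{\tfrac{1-2\varepsilon}{u\Delta}}-L\Big)^2\right\}\right]^u\le\exp\Big\{-\big(1-2\varepsilon-o_\Delta(1)\big)\frac{a^2}{2\Delta}\Big\},$$
by the choice of $u$.

With probability $1-o(1)$, Phase 3 leaves at most $\eta^{ur}k$ of the kept nonzero entries. For small $\Delta$, this is at most $e^{-a^2/(2\Delta)}k$. The exceptional events contribute $o(k)$ to the error, since the output has $O(k)$ bounded nonzero entries. Letting $\Delta\to0$ and then $\varepsilon\to0$ completes the proof. ∎
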